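\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\LL}{\mathcal{L}}

\allowdisplaybreaks
\begin{document}

\title{Hysteresis and Exact Heavy Traffic Limits in Cloud Computing Clusters with Two Job Types and a Single Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Join-the-shortest-queue routing sometimes sends a job to a server on which it packs badly. We ask what becomes of such jobs under MaxWeight scheduling. We allow any number of non-identical servers, with bounded i.i.d.\ arrivals and a single bottleneck that involves all job types. Each server may have at most one badly fitting type, which is automatic when there are two types. In heavy traffic, the queues of misplaced jobs follow the other queues with hysteresis. We obtain the limiting steady-state distribution of each queue by finitely many one-dimensional integrations. At distance $\epsilon$ from capacity, a fraction of order $\epsilon$ of the work is misplaced, and its mean delay is of order $\epsilon^{-2}$. For two types, $M$ servers, a fixed bottleneck direction and mismatch factors between $2$ and $\rho$, the limiting mean workload exceeds the resource-pooled bound by a factor $O(\rho^{1-2^{2-M}}\log\rho)$, and there are clusters that attain this exponent.
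\end{abstract}

\section{Introduction}\label{sec:intro}

A cloud provider packs virtual machines of several types onto physical servers. When the servers differ in their proportions of processors and memory, a type that fills one server neatly may leave much of another unusable. A router that looks only at queue lengths cannot see this.

Maguluri, Srikant and Ying studied the policy that routes each type by join-the-shortest-queue (JSQ) and runs MaxWeight scheduling \cite{TasEph} at each server. It is throughput optimal \cite{MSYinfocom}. In \cite{MSY} they applied the drift method of \cite{ErySri} to its heavy traffic optimality for identical servers, and left state-space collapse for non-identical servers open. Our question is what happens to the jobs that this policy sends to an unsuitable server. How many are there, and how long do they wait?

Consider the queue of such jobs at one server. JSQ fills it whenever it falls below the other queues of its type. MaxWeight serves it only when it exceeds them by some factor $\rho>1$, which measures the mismatch. Between these two levels the queue does not move. Its length is therefore a function of the history of the other queues, known in the theory of hysteresis as a play operator \cite{BroSpr}. There is also feedback, because serving these jobs wastes capacity.

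One should expect a loss. For output-queued flexible servers, Stolyar \cite{Sto05} identified the vanishing of such non-basic queues as necessary for workload minimization. Xu \cite{Xu} proved that they vanish in steady state under weighted-workload routing, where the limit is exponential. We are not aware of a computation of the limit when they do not vanish.

The difficulty is that the state does not collapse to a line, as it does for a generalized switch with one bottleneck \cite{Sto04}. For collapse to a cone, the drift method gives the means of certain linear combinations of queues \cite{MagSri,HurMag}, but polynomial test functions do not in general determine the individual means \cite{HurMag}. Here the quadratic test function gives the mean of the well-placed work, and the entire loss lies in the remaining queues. Explicit distributions are known for particular two-dimensional limits \cite{JhuMag}, and for some planar reflected Brownian motions with degenerate noise \cite{FIKR}. Our limits can have any dimension. Hysteresis with a prescribed Markov input, and hence without feedback, is studied in \cite{Amann}.

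We proceed in three steps, under the assumptions of Section \ref{sec:model}: bounded arrivals, one bottleneck involving all types, and at most one unsuitable type per server.
\begin{enumerate}
\item[(1)] \emph{State-space collapse:} The queue vector stays near a cone with one extra dimension for each non-basic queue. This adapts the drift arguments of \cite{ErySri,MagSri}.
\item[(2)] \emph{Limit process:} The steady state converges to that of a reflected process in this cone, driven by a single Brownian motion. We use Tanaka's energy estimate \cite{Tanaka}.
\item[(3)] \emph{Exact solution:} We construct test functions that are unaffected by the reflection, adding one server at a time. Each step is a two-sided version of the Az\'ema--Yor construction \cite{AzeYor} of martingales involving a running maximum. These functions determine the distribution of each queue.
\end{enumerate}

The third step is the main contribution of Section \ref{sec:main}. When all mismatch factors are equal, the answer involves a Beta distribution, as happens for Brownian motion perturbed at its extrema \cite{CPY}. For a small two-server cluster, the mean workload is asymptotically
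\[
\frac{125}{28}-\frac{5\pi}{3\sqrt3}\approx1.441
\]
times the resource-pooled lower bound.

In Section \ref{sec:cost} we use the solution to find this ratio up to a logarithmic factor whenever the mismatch factors are large. Unsuitable servers turn out to interact strongly. With two job types and two servers, the ratio grows like $\log\rho$. With three servers and the same largest mismatch $\rho$, it can be of order at least $\rho^{1/2}$, and with four servers at least $\rho^{3/4}$. In these statements the heavy traffic limit is taken first.

\subsection*{Note on Notation}
Bold letters denote vectors with one entry per queue, and $q_m\in\mathbb{R}^J$ is the part of $\q$ at server $m$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The letters $C$ and $\delta$ denote positive constants that may change from line to line and never depend on $\epsilon$.

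\section{System Model and Algorithm}\label{sec:model}

We use the discrete-time model of \cite{MSY}, with $J$ job types and $M$ servers. A configuration $s\in\mathbb{Z}_+^J$ lists how many jobs of each type run together. Let $\mathcal{S}_m$ be the finite set of configurations that fit in the resources of server $m$. It is closed under removing jobs, and we assume that it contains every unit vector. The capacity region is $\mathcal{C}=\sum_m\mathrm{conv}(\mathcal{S}_m)$.

A job needs at most $D_{max}$ slots of service and may be preempted. Arrivals are i.i.d.\ across slots. The type $j$ work arriving in slot $t$ is $a_j(t)$, and the part routed to server $m$ is $a_{j,m}(t)$. The unfinished type $j$ work at server $m$ is $q_{j,m}(t)$.

\begin{algorithm}
\caption{JSQ Routing and MaxWeight Scheduling \cite{MSYinfocom,MSY}}\label{alg}
\begin{enumerate}
\item The type $j$ arrivals of slot $t$ go to a server that minimizes $q_{j,m}(t)$.
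\item Server $m$ selects $\bar s\in\mathcal{S}_m$ that maximizes $\langle q_m(t),\bar s\rangle$. It runs $\bar s_j$ jobs of type $j$, or all of them if it has fewer.
\end{enumerate}
Ties are broken at random.
\end{algorithm}

Let $s^m(t)\in\mathcal{S}_m$ be the configuration actually run, and let $h_m(v)=\max_{s\in\mathcal{S}_m}\langle v,s\rangle$. We can have $s^m_j<\bar s_j$ only if $q_{j,m}<D_{max}\bar s_j$. Hence
\begin{equation}\label{eq:dyn}
q_{j,m}(t+1)=q_{j,m}(t)+a_{j,m}(t)-s_j^m(t),\qquad \langle q_m(t),s^m(t)\rangle\ge h_m(q_m(t))-C .
\end{equation}

Fix $\lambda^*$ in the relative interior of a facet $\{\langle c,s\rangle=b\}$ of $\mathcal{C}$, where $\|c\|=1$ and every $c_j>0$. In system $\epsilon$, the mean of $a(t)$ is $\lambda^*-\epsilon c$. We assume that $a(t)$ is bounded uniformly in $\epsilon$, that $\PP(a(t)=0)>0$, and that $\mathrm{Var}\langle c,a(t)\rangle\to\sigma^2>0$ as $\epsilon\downarrow0$. For small $\epsilon$ the system is stable \cite{MSYinfocom}, and we always consider it in steady state.

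Comparison with a single pooled queue shows that, for every policy, the mean workload is asymptotically at least $\sigma^2/(2\epsilon)$ \cite{MSY}. So we study
\[
R=\lim_{\epsilon\downarrow0}\frac{2\epsilon}{\sigma^2}\,\E\Big[\sum_{j,m}c_jq_{j,m}\Big].
\]

Put $b_m=h_m(c)$, so that $\sum_mb_m=b$. Call $s\in\mathcal{S}_m$ \emph{efficient} if $\langle c,s\rangle=b_m$. Call the queue $(j,m)$ \emph{basic} if $s_j>0$ for some efficient $s\in\mathcal{S}_m$, and \emph{non-basic} otherwise. Every server has a basic queue, since $b_m>0$. So does every type, since $\lambda^*$ is strictly positive and is a sum of mixtures of efficient configurations.

\emph{We assume that each server has at most one non-basic queue.} By the preceding paragraph, this is no restriction when $J=2$.

List the non-basic queues as $(j_i,m_i)$, $i=1,\dots,n$, and define
\begin{equation}\label{eq:rho}
\rho_i=1+\min_{s\in\mathcal{S}_{m_i}:\,s_{j_i}>0}\frac{b_{m_i}-\langle c,s\rangle}{c_{j_i}s_{j_i}},\qquad
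\alpha=\sum_{(j,m)\text{ basic}}c_j^2,\qquad \beta_i=\frac{c_{j_i}^2}{\alpha}.
\end{equation}
We call $\rho_i$ the \emph{mismatch factor} of queue $i$. Order the queues so that $1=\rho_0<\rho_1\le\dots\le\rho_n$.

We use the coordinates $z=(x,y_1,\dots,y_n)$, where
\[
x=\sum_{(j,m)\text{ basic}}c_jq_{j,m},\qquad y_i=\frac{\alpha\, q_{j_i,m_i}}{c_{j_i}},
\]
and we also write $y_0=x$. The workload is $x+\sum_i\beta_iy_i$. Let $\w(z)$ be the queue vector with basic entries $c_jx/\alpha$ and non-basic entries $c_{j_i}y_i/\alpha$. Define the cone
\[
K=\{z:\ x\ge0,\ x\le y_i\le\rho_ix\text{ for all }i\}.
\]

\begin{lem}\label{lem:H}
Let $\underline q_j=\min_mq_{j,m}$ and $H(\q)=\sum_mh_m(q_m)-\langle\lambda^*,\underline q\rangle$. Let $d(\q)$ be the distance from $\q$ to $\w(K)$. Then $H=0$ on $\w(K)$, and for all $\q\ge0$,
\[
H(\q)\ge\delta\, d(\q),\qquad H(\q)+\langle c,\underline q\rangle\ge\delta\|\q\|.
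\]
\end{lem}
\begin{IEEEproof}
We have $\sum_mh_m(q_m)\ge\sum_mh_m(\underline q)=\max_{s\in\mathcal{C}}\langle\underline q,s\rangle\ge\langle\underline q,\lambda^*\rangle$, so $H\ge0$. If $H(\q)=0$, then $\underline q=\theta c$ for some $\theta\ge0$, and $h_m(q_m)=\theta b_m$ for every $m$. Since $q_m\ge\theta c$, the efficient configurations force $q_{j,m}=\theta c_j$ on basic queues. The other configurations then impose exactly $q_{j_i,m_i}\le\rho_i\theta c_{j_i}$. Thus $\q\in\w(K)$.

Conversely, for $\q=\w(z)$ with $z\in K$ and $\theta=x/\alpha$, we have $h_m(q_m)=\theta b_m$ and $\underline q=\theta c$. So $H(\q)=0$.

As $H$ is a maximum of finitely many linear functions, the first inequality is Hoffman's error bound for linear inequalities \cite{Hoffman}. The left side of the second inequality is continuous, homogeneous, and positive for $\q\ne0$. So it follows by compactness.
\end{IEEEproof}

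\section{JSQ Routing and MaxWeight Scheduling with Non-Identical Servers}\label{sec:main}

The limit is expressed through functions on $(0,\infty)$ that depend only on the $\rho_i$ and $\beta_i$. Put
\[
k_i^+=1+\sum_{l=1}^i\beta_l,\qquad k_i^-=1+\sum_{l=1}^i\beta_l\rho_l^2 .
\]
Start from $\Lambda_0=0$ and $p_0(y)=r_0(y)=e^y$. For $i=1,\dots,n$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
\Delta_i(y)&=\Lambda_{i-1}(y)+k_{i-1}^-\int_{y/\rho_i}^{y/\rho_{i-1}}r_{i-1}(x)\,dx,\\
A_i(y)&=\exp\Big(\beta_i\int_1^y\frac{p_{i-1}(s)-\rho_ir_{i-1}(s/\rho_i)}{\Delta_i(s)}\,ds\Big),\\
\Lambda_i&=A_i\Delta_i,\qquad p_i=A_ip_{i-1},\qquad r_i(x)=A_i(\rho_ix)\,r_{i-1}(x).
\end{aligned}
\end{equation}
These functions are smooth and positive. A companion family starts from $\tilde\Lambda_0=0$ and $\tilde p_0=\tilde r_0=1$:
\begin{equation}\label{eq:rec2}
\begin{aligned}
\tilde\Delta_i(y)&=\tilde\Lambda_{i-1}(y)+k_{i-1}^-\int_{y/\rho_i}^{y/\rho_{i-1}}\tilde r_{i-1}(x)\,dx,\\
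\tilde A_i(y)&=\beta_i\int_1^y\frac{\tilde p_{i-1}(s)-\rho_i\tilde r_{i-1}(s/\rho_i)}{\Lambda_i(s)}\,ds,\\
\tilde\Lambda_i&=\tilde\Delta_i+\tilde A_i\Lambda_i,\qquad \tilde p_i=\tilde p_{i-1}+\tilde A_ip_i,\qquad \tilde r_i(x)=\tilde r_{i-1}(x)+\tilde A_i(\rho_ix)\,r_i(x).
\end{aligned}
\end{equation}
Finally, set $\nu_n=C_0/\Lambda_n$, and for $i=n-1,\dots,0$ set
\begin{equation}\label{eq:nu}
(\Lambda_i\nu_i)(y)=(\Delta_{i+1}\nu_{i+1})(y)+\int_{y/\rho_{i+1}}^{y/\rho_i}r_i(x)\mu_i(x)\,dx,\qquad
\mu_i(x)=\sum_{l>i}\beta_l\rho_l^2\,\nu_l(\rho_lx).
\end{equation}
For $i=0$, the symbol $(\Lambda_0\nu_0)(y)$ stands for $e^yf(y)$, and (\ref{eq:nu}) defines $f$. Likewise, $(\tilde\Lambda_0\nu_0)(y)$ will stand for $f(y)$. The constant $C_0>0$ is fixed by
\begin{equation}\label{eq:norm}
\sum_{i=1}^n\beta_i(\rho_i-1)\,\bar\nu_i=1,\qquad\text{where }\bar\nu_i=\int_0^\infty\nu_i(y)\,dy .
\end{equation}
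The proof will show that these integrals are finite.

\begin{prop}\label{prop:main}
Consider the system of Section \ref{sec:model} under Algorithm \ref{alg}, with $n\ge1$. As $\epsilon\downarrow0$, the vector $(2\epsilon/\sigma^2)\q$ converges in distribution, with all moments, to $\w(X,Y_1,\dots,Y_n)$. The variable $Y_0=X$ has density $f$ and mean $1$. For $0\le i<n$ and $y>0$,
\begin{equation}\label{eq:law}
\PP(Y_{i+1}>y)=\PP(Y_i>y)+(\tilde\Delta_{i+1}\nu_{i+1})(y)-(\tilde\Lambda_i\nu_i)(y)+\int_{y/\rho_{i+1}}^{y/\rho_i}\tilde r_i(x)\mu_i(x)\,dx .
\end{equation}
In particular, $R=1+\sum_i\beta_i\E[Y_i]$. The rate at which work is routed to non-basic queue $i$, and the mean delay of a unit of that work, satisfy
\begin{equation}\label{eq:flow}
\E[a_{j_i,m_i}]\sim\frac{\beta_i\bar\nu_i}{c_{j_i}}\,\epsilon,\qquad
\frac{\E[q_{j_i,m_i}]}{\E[a_{j_i,m_i}]}\sim\frac{\sigma^2\,\E[Y_i]}{2\bar\nu_i}\,\epsilon^{-2}.
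\end{equation}
\end{prop}

The next three subsections carry out the three steps of Section \ref{sec:intro}. The fourth evaluates the formulas in closed form for equal mismatch factors.

\subsection{State Space Collapse}\label{sub:ssc}

We use the following consequence of Hajek's drift bound \cite{Hajek}, in the form given in \cite{MagSri}.

\begin{lem}\label{lem:hajek}
Let $V\ge0$ be a function of an irreducible, aperiodic, positive recurrent Markov chain. Suppose that its increments are bounded by $D$, and that its conditional drift is at most $-\eta<0$ whenever $V\ge\kappa$. Then, in steady state, $\E[V^r]\le(2\kappa)^r+r!\,(4D(D+\eta)/\eta)^r$ for $r=1,2,\dots$.
\end{lem}

Fix the current state and any $\w\in\w(K)$. JSQ sends type $j$ to a queue at which $\q$ equals $\underline q_j$ and $\w$ is at least $\underline w_j$. Also $\langle w_m,s^m\rangle\le h_m(w_m)$ and $H(\w)=0$. With (\ref{eq:dyn}) and the boundedness of the increments, this gives
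\[
\E\big[\|\q(t+1)-\w\|^2-\|\q(t)-\w\|^2\ \big|\ \text{state at }t\big]\le C-2H(\q)-2\epsilon\langle c,\underline q-\underline w\rangle .
\]
First take $\w$ to be the point of $\w(K)$ nearest to $\q$. By Lemma \ref{lem:H}, the drift of $d^2$ is at most $C-\delta d$ for small $\epsilon$. Next take $\w=0$. The drift of $\|\q\|^2$ is then at most $C-\delta\epsilon\|\q\|$.

The increment of a positive quantity $V$ is at most that of $V^2$ divided by $2V$. So Lemma \ref{lem:hajek} applies to both $d$ and $\|\q\|$, and yields
\begin{equation}\label{eq:ssc}
\E[d(\q)^r]\le C_r,\qquad \E[\|\epsilon\q\|^r]\le C_r,\qquad r=1,2,\dots
\end{equation}

In steady state each queue has equal arrival and service rates. So, by (\ref{eq:rho}),
\begin{equation}\label{eq:budget}
\epsilon=\sum_m\E\big[b_m-\langle c,s^m\rangle\big]\ge\sum_i(\rho_i-1)\,c_{j_i}\E[a_{j_i,m_i}].
\end{equation}
Let $\chi(t)$ be the indicator that, in slot $t$, some $s^m(t)$ is inefficient or some non-basic queue receives work. There are finitely many configurations and work is integer valued. Hence (\ref{eq:budget}) gives $\E[\chi(t)]\le C\epsilon$.

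\subsection{The Limit Process}\label{sub:limit}

Give $z$-space the inner product $[z,z']=xx'+\sum_i\beta_iy_iy_i'$, with norm $|\cdot|$. Let $e_0=(1,0,\dots,0)$. We need the following facts about normal reflection in a convex cone with nonempty interior \cite{Tanaka,Cepa}.

\begin{lem}\label{lem:sk}
For $z(0)\in K$ and a continuous real function $Z$ with $Z(0)=0$, there is a unique continuous $K$-valued path $z=z(0)+Ze_0+\phi$ such that $\phi$ has locally finite variation and $[z'-z,d\phi]\ge0$ for every $z'\in K$. On bounded time intervals, $z$ depends continuously on $(z(0),Z)$ in the uniform norm. The distance between two solutions with the same $Z$ is nonincreasing.
\end{lem}

From now on, $Z$ is a Brownian motion with drift $-1$ and variance $2$. Then $z=(X,Y_1,\dots,Y_n)$ is a Markov process.

\begin{lem}\label{lem:conv}
This process has a unique stationary distribution. It is the limit in distribution of $z(t)$ started at $0$. It is also the limit, with all moments, of the coordinates of $(2\epsilon/\sigma^2)\q$. In stationarity, the variation of $\phi$ on $[0,1]$ has finite mean.
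\end{lem}
\begin{IEEEproof}
\emph{Convergence.} Let $\hat z(t)$ be the coordinates of $\q(t)$. Define the linear forms
\[
\ell_i(z)=c_{j_i}(y_i-x),\qquad \ell_{m,s}(z)=b_mx-\alpha\langle w_m(z),s\rangle\quad(s\in\mathcal{S}_m).
\]
They are nonnegative on $K$, and $\ell_{m,s}\equiv0$ when $s$ is efficient. Since $[\hat z,z']=\alpha\langle\q,\w(z')\rangle$, the dynamics (\ref{eq:dyn}) read
\[
\hat z(t+1)-\hat z(t)=(\langle c,a(t)\rangle-b)\,e_0+\zeta(t),\qquad
[\zeta(t),\cdot\,]=\sum_ia_{j_i,m_i}(t)\,\ell_i+\sum_m\ell_{m,s^m(t)} .
\]
The vector $\w(\hat z)$ is the orthogonal projection of $\q$ onto the span of $\w(K)$, so it lies within $d(\q)$ of $\q$. If $a_{j_i,m_i}>0$, then that queue is no longer than a basic queue of its type, and so $\ell_i(\hat z)\le Cd(\q)$. Comparing $s^m$ with an efficient configuration in (\ref{eq:dyn}) gives $\ell_{m,s^m}(\hat z)\le C(1+d(\q))$. Therefore
\begin{equation}\label{eq:approx}
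|\zeta|\le C\chi,\qquad [\zeta,\hat z]\le C(1+d(\q))\chi,\qquad [\zeta,z']\ge0\ \text{ for }z'\in K .
\end{equation}

Put $z^\epsilon(t)=(2\epsilon/\sigma^2)\,\hat z(\lfloor\sigma^2t/(2\epsilon^2)\rfloor)$. Write $z^\epsilon=z^\epsilon(0)+Z^\epsilon e_0+\phi^\epsilon$, where $\phi^\epsilon$ is the scaled sum of the $\zeta$'s. By (\ref{eq:ssc}) and Donsker's theorem, any sequence $\epsilon\downarrow0$ has a subsequence along which $(z^\epsilon(0),Z^\epsilon)$ converges in law to $(z(0),Z)$. Here $z(0)\in K$ is independent of $Z$. Realize this convergence almost surely, and let $(z,\phi)$ be given by Lemma \ref{lem:sk}.

Fix a horizon $T$. Taking the sum and the maximum over the corresponding slots, set
\[
N_\epsilon=\epsilon\sum\chi(t),\qquad
\eta_\epsilon=|z^\epsilon(0)-z(0)|+\sup_{[0,T]}|Z^\epsilon-Z|+\epsilon\big(1+\max d(\q(t))\big).
\]
Then $\E[N_\epsilon]\le CT$, and the variation of $\phi^\epsilon$ is at most $CN_\epsilon$. A union bound and (\ref{eq:ssc}) with $r=3$ show that $\eta_\epsilon\to0$ in probability. Let $N$ be the variation of $\phi$ on $[0,T]$. For $t\le T$,
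\begin{align*}
|\phi^\epsilon(t)-\phi(t)|^2
&=2\int_0^t[\phi^\epsilon(s-)-\phi(s),\,d\phi^\epsilon-d\phi]+\sum_{s\le t}|\phi^\epsilon(s)-\phi^\epsilon(s-)|^2\\
&\le2\int_0^t[z^\epsilon(s-)-z(s),\,d\phi^\epsilon-d\phi]+C\eta_\epsilon(N_\epsilon+N)\\
&\le C\eta_\epsilon(N_\epsilon+N).
\end{align*}
In the last step, the integral against $d\phi^\epsilon$ is bounded by (\ref{eq:approx}). The integral against $-d\phi$ is bounded by Lemma \ref{lem:sk}, since $z^\epsilon$ stays within $C\eta_\epsilon$ of $K$.

Thus $z^\epsilon\to z$ uniformly on $[0,T]$ in probability, and the law of $z(0)$ is stationary. Variation is lower semicontinuous, so Fatou's lemma gives $\E[N]<\infty$. Moments converge by (\ref{eq:ssc}).

\emph{Uniqueness.} Taking $z'=0$ and $z'=2z$ in Lemma \ref{lem:sk} gives $[z,d\phi]=0$. Also $x\ge\delta|z|$ on $K$. So, for the input $Z(t)=-vt$, the derivative of $|z|^2$ is at most $-2v\delta|z|$. For large $v$, every solution starting in a given ball is then at $0$ at time $1$. Now use continuity and the full support of Wiener measure. For each $\eta>0$, with some probability $p>0$, the Brownian input brings all these solutions within $\eta/2$ of $0$ at time $1$.

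Drive a stationary solution $z$ and the solution $z^0$ from $0$ by the same $Z$. Their distance $D(t)$ is nonincreasing, so the pair is tight. At an integer time $t$,
\[
p\,\PP\big(D(t)>\eta,\ z(t)\text{ and }z^0(t)\text{ in the ball}\big)\le\PP\big(D(t)>\eta\ge D(t+1)\big).
\]
The right side is summable in $t$. Since the ball is arbitrary, $D(t)\to0$ in probability. So every stationary law is the limit law of $z^0(t)$.
\end{IEEEproof}

Together with (\ref{eq:ssc}), this proves the convergence asserted in Proposition \ref{prop:main}. Let $z$ be stationary from now on. It\^o's formula gives $d|z|^2=2X\,dZ+2\,dt$, and hence $\E[X]=1$.

Let $Y_i^+$ and $Y_i^-$ be the positive and negative variations of $Y_i$. The inward normals to the faces $y_i=x$ and $y_i=\rho_ix$ are $e_i-\beta_ie_0$ and $\beta_i\rho_ie_0-e_i$. Away from the origin, at most one of these two faces is active. A continuous function of finite variation has no variation on a level set, so any push at the origin is along $e_0$. Thus
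\begin{equation}\label{eq:sde}
dX=dZ-\sum_i\beta_i\,dY_i^++\sum_i\beta_i\rho_i\,dY_i^-+dI .
\end{equation}
The nondecreasing processes $Y_i^+$, $Y_i^-$ and $I$ grow only when $Y_i=X$, $Y_i=\rho_iX$ and $X=0$, respectively.

The queues are nested:
\begin{equation}\label{eq:nest}
Y_0\le Y_1\le\dots\le Y_n,\qquad Y_0/\rho_0\ge Y_1/\rho_1\ge\dots\ge Y_n/\rho_n .
\end{equation}
To see this, let $1\le i<l$. While $Y_i>Y_l$, we have $Y_i>X$ and $Y_l<\rho_lX$, so $Y_i-Y_l$ cannot increase. While $Y_l/\rho_l>Y_i/\rho_i$, we have $Y_l>X$ and $Y_i<\rho_iX$, so $Y_l/\rho_l-Y_i/\rho_i$ cannot increase. Hence (\ref{eq:nest}) holds for the process started at $0$. By Lemma \ref{lem:conv}, it holds in stationarity.

It follows that $Y_l^+$ and $Y_l^-$ grow only on the respective sets
\[
\mathcal{F}_l^+=\{y_0=\dots=y_l\},\qquad \mathcal{F}_l^-=\{y_0/\rho_0=\dots=y_l/\rho_l\}.
\]
So whenever queue $l$ moves, its length determines all the earlier coordinates. This is what makes the problem solvable.

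\subsection{The Stationary Distribution}\label{sub:exact}

Stationarity of the functions of $Y_l$ shows that the two measures
\[
\E\int_0^1\mathbf{1}\{Y_l\in\cdot\,\}\,dY_l^+\qquad\text{and}\qquad\E\int_0^1\mathbf{1}\{Y_l\in\cdot\,\}\,dY_l^-
\]
are equal. In this subsection $\nu_l$ denotes this finite measure on $(0,\infty)$. We will show that its density is the function defined in (\ref{eq:nu}). Put
\[
\LL=\partial_x^2-\partial_x,\qquad D_l^+=\partial_{y_l}-\beta_l\partial_x,\qquad D_l^-=\partial_{y_l}-\beta_l\rho_l\partial_x .
\]
Let $G$ be smooth on $K$ and vanish near $0$ and near infinity. It\^o's formula and (\ref{eq:sde}) give
\begin{equation}\label{eq:bar}
\E[\LL G]+\sum_l\E\int_0^1\big(D_l^+G\,dY_l^+-D_l^-G\,dY_l^-\big)=0 .
\end{equation}

Call a smooth function $U(y_0,\dots,y_i)$ of positive arguments \emph{$i$-admissible} if $D_l^\pm U=0$ on $\mathcal{F}_l^\pm$ for $1\le l\le i$. Write $z^+(y)=(y,\dots,y)$ and $z^-(x)=(\rho_0x,\dots,\rho_nx)$. For $i$-admissible $U$, the chain rule gives
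\begin{equation}\label{eq:chain}
\frac{d}{dx}U(z^\pm(x))=k_i^\pm\,(\partial_xU)(z^\pm(x)).
\end{equation}

\begin{lem}\label{lem:ST}
For $0\le i\le n$, there are $i$-admissible functions $S_i$ and $T_i$ with
\[
\LL S_i=0,\qquad \LL T_i=-1,\qquad \partial_xS_i=e^x\prod_{l=1}^iA_l(y_l).
\]
The function $U=S_i$ satisfies
\begin{align*}
(\partial_xU)(z^+(y))&=p_i(y), & U(z^+(y))-U(z^-(y/\rho_i))&=\Lambda_i(y),\\
(\partial_xU)(z^-(x))&=r_i(x), & U(z^+(y))-U(z^-(y/\rho_{i+1}))&=\Delta_{i+1}(y)\quad(i<n).
\end{align*}
The function $U=T_i$ satisfies the same identities with tildes on the right.
\end{lem}
\begin{IEEEproof}
Take $S_0=e^x$ and $T_0=x$, and define
\[
S_i=A_i(y_i)S_{i-1}+Q_i(y_i),\qquad T_i=T_{i-1}+\tilde A_i(y_i)S_i+\tilde Q_i(y_i).
\]
The equations for $\LL$, the product formula, and the conditions on $\mathcal{F}_l^\pm$ for $l<i$ are inherited from step $i-1$. Writing $y=y_i$, the two conditions on $S_i$ for $l=i$ are
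\begin{align*}
A_i'(y)\,S_{i-1}(z^+(y))+Q_i'(y)&=\beta_iA_i(y)\,p_{i-1}(y),\\
A_i'(y)\,S_{i-1}(z^-(y/\rho_i))+Q_i'(y)&=\beta_i\rho_iA_i(y)\,r_{i-1}(y/\rho_i).
\end{align*}
Their difference holds by the definition of $A_i$, and we use the first to define $Q_i$. Since $S_i$ is now admissible, the two conditions on $T_i$ are
\begin{align*}
\tilde A_i'(y)\,S_i(z^+(y))+\tilde Q_i'(y)&=\beta_i\,\tilde p_{i-1}(y),\\
\tilde A_i'(y)\,S_i(z^-(y/\rho_i))+\tilde Q_i'(y)&=\beta_i\rho_i\,\tilde r_{i-1}(y/\rho_i).
\end{align*}
Their difference holds by the definition of $\tilde A_i$, and the first defines $\tilde Q_i$.

The identities for $p_i$, $r_i$, $\Lambda_i$ and their companions follow by substitution, since $z^+(y)$ and $z^-(y/\rho_i)$ have the same coordinate $y_i$. Those for $\Delta_{i+1}$ and $\tilde\Delta_{i+1}$ follow by integrating (\ref{eq:chain}) along $z^-$.
\end{IEEEproof}

Let $F$ be smooth with compact support in $(0,\infty)$. All coordinates are comparable on $K$, so the test functions below vanish near $0$ and near infinity.

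\emph{The last queue.} For $n$-admissible $U$, take $G=F(y_n)U$ in (\ref{eq:bar}). This gives
\begin{equation}\label{eq:top}
\E[F(Y_n)\LL U]+\int F'(y)\big(U(z^+(y))-U(z^-(y/\rho_n))\big)\,\nu_n(dy)=0 .
\end{equation}
With $U=S_n$, we get $\int F'\Lambda_n\,d\nu_n=0$ for every $F$. Hence $\nu_n$ has density $C_0/\Lambda_n$ for some $C_0\ge0$.

\emph{The other queues.} Let $0\le i<n$, let $U$ be $i$-admissible, and take
\[
G=\int_{y_i}^{y_{i+1}}F(y)\big(U(z^+(y))-U\big)\,dy,\qquad \Phi=\int_{y_i}^{y_{i+1}}F(y)\,dy .
\]
Then $\LL G=-\Phi\,\LL U+\mathbf{1}_{\{i=0\}}F(x)U'(x)$, and for $l\ge1$,
\[
D_l^\pm G=-\Phi\,D_l^\pm U+\big(\mathbf{1}_{\{l=i+1\}}-\mathbf{1}_{\{l=i\}}\big)F(y_l)\big(U(z^+(y_l))-U\big).
\]
On $\mathcal{F}_l^+$ the second term vanishes. So does the first: by admissibility if $l\le i$, and because $\Phi=0$ if $l>i$. On $\mathcal{F}_l^-$ the first term vanishes if $l\le i$. If $l>i$, it equals
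\[
\beta_l\rho_l\,(\partial_xU)(z^-(x))\int_{\rho_ix}^{\rho_{i+1}x}F(y)\,dy,\qquad x=y_l/\rho_l .
\]
Suppose, by downward induction, that $\nu_l$ has the claimed density for all $l>i$. Then (\ref{eq:bar}) and Fubini's theorem give
\begin{align}
&-\E[\Phi\,\LL U]+\int F(y)\big(U(z^+(y))-U(z^-(y/\rho_i))\big)\,\nu_i(dy)\nonumber\\
&\quad=\int F(y)\Big\{\big(U(z^+(y))-U(z^-(y/\rho_{i+1}))\big)\nu_{i+1}(y)+\int_{y/\rho_{i+1}}^{y/\rho_i}(\partial_xU)(z^-(x))\,\mu_i(x)\,dx\Big\}\,dy .\label{eq:step}
\end{align}
For $i=0$, the integral on the left is replaced by $\E[F(X)U'(X)]$.

With $U=S_i$, equation (\ref{eq:step}) is (\ref{eq:nu}), which completes the induction. For $i=0$ it says that $X$ has density $f$ on $(0,\infty)$. There is no atom at $0$, by the occupation time formula, since $X$ has quadratic variation $2t$. In particular $C_0>0$.

With $U=T_i$, the first term of (\ref{eq:step}) is $\int F(y)\,\PP(Y_i\le y<Y_{i+1})\,dy$. This proves (\ref{eq:law}) for almost every $y$, and hence for every $y$ by right continuity.

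\emph{Normalization.} Since $\Delta_1(y)\le ye^y$, equation (\ref{eq:nu}) gives $f(y)\le y\nu_1(y)+C\sum_l\nu_l((0,\rho_ly))$. The measures $\nu_l$ are finite, so $\PP(X<h)=o(h)$ as $h\downarrow0$. It\^o's formula for $(h-X)_+^3/(3h^2)$ gives
\[
\E[I(1)]\le(1+2/h)\,\PP(X<h)+\sum_l\beta_l\,\nu_l((0,h))\longrightarrow0 .
\]
Thus $I\equiv0$, and taking expectations in (\ref{eq:sde}) yields (\ref{eq:norm}).

\emph{Rates.} The positive variation of the $i$th coordinate of $z^\epsilon$ on $[0,1]$ has mean at most $c_{j_i}\E[a_{j_i,m_i}]/(\beta_i\epsilon)$. Lower semicontinuity and Fatou's lemma give
\[
\liminf_{\epsilon\downarrow0}\ c_{j_i}\E[a_{j_i,m_i}]/\epsilon\ge\beta_i\bar\nu_i .
\]
By (\ref{eq:norm}), these lower bounds together exhaust (\ref{eq:budget}). So each of them is a limit. This proves (\ref{eq:flow}), where the ratio is the mean delay by Little's law. Proposition \ref{prop:main} is proved.

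\emph{Remark:} Since $\E[X]=1$, the basic queues alone hold as much work as the pooled lower bound, and $R\ge1+\sum_i\beta_i$. The one-dimensional collapse asked about in \cite{MSY} would mean $Y_i=X$ for all $i$. It fails whenever $n\ge1$, because $\bar\nu_i>0$ forces the continuous process to visit $Y_i=\rho_iX>X$. If $n=0$, Sections \ref{sub:ssc} and \ref{sub:limit} apply with $K=[0,\infty)$ and give $R=1$.

\subsection{Equal Mismatch Factors}

\begin{prop}\label{prop:one}
In Proposition \ref{prop:main}, suppose that $\rho_1=\dots=\rho_n=\rho$. Put $\beta=\sum_i\beta_i$, $\kappa=1-1/\rho$ and $\gamma=(1+\beta)/\kappa$. Let $g$ be the density of $-\kappa^{-1}\log V$, where $V$ has the $\mathrm{Beta}(\gamma,\rho\beta)$ distribution. Then $Y_1=\dots=Y_n$ has density $g(y)-(yg(y))'/(\rho\beta)$, and
\[
R=1+\frac{1+\rho\beta}{\rho-1}\big(\psi(\gamma+\rho\beta)-\psi(\gamma)\big),
\]
where $\psi$ is the digamma function. For fixed $\beta$, we have $R=\beta\log\rho+O(1)$ as $\rho\to\infty$, and $R\to1+\beta$ as $\rho\downarrow1$.
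\end{prop}
\begin{IEEEproof}
The $Y_i$ coincide by (\ref{eq:nest}), so (\ref{eq:sde}) reduces to the case $n=1$ with weight $\beta$. In that case $\Delta_1=e^y(1-e^{-\kappa y})$, and $A_1$ is proportional to $e^{\beta y}(1-e^{-\kappa y})^{-\rho\beta}$. Hence $\nu_1$ is proportional to $e^{-(1+\beta)y}(1-e^{-\kappa y})^{\rho\beta-1}$, and (\ref{eq:norm}) gives $\nu_1=g/(\rho\beta\kappa)$.

By (\ref{eq:top}) with $U=T_1$, the density of $Y_1$ is $-(\tilde\Lambda_1\nu_1)'$. Here $\tilde\Lambda_1=\kappa y+\tilde A_1\Lambda_1$ and $\tilde A_1'=-\rho\beta\kappa/\Lambda_1$, while $\Lambda_1\nu_1$ is constant. This gives the stated density. Integration by parts yields
\[
\E[Y_1]=\Big(1+\frac1{\rho\beta}\Big)\frac{\E[-\log V]}{\kappa},\qquad \E[-\log V]=\psi(\gamma+\rho\beta)-\psi(\gamma).
\]
The two limits follow from $\psi(x)=\log x-1/(2x)+O(x^{-2})$.
\end{IEEEproof}

For example, let type 1 need one processor and one unit of memory, and let type 2 need one processor and two units of memory. Take two servers with two units of memory each. The first has one processor and the second has two. On the facet $\lambda_1+\lambda_2=3$, $0<\lambda_2<1$, the only non-basic queue is type 2 at the second server. It has $\rho=2$ and $\beta=1/3$. Using $\psi(2/3)-\psi(1/3)=\pi/\sqrt3$, we get
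\[
R=1+\frac53\Big(\psi\Big(\frac{10}3\Big)-\psi\Big(\frac83\Big)\Big)=\frac{125}{28}-\frac{5\pi}{3\sqrt3}.
\]

\section{Large Mismatch Factors}\label{sec:cost}

The cone gives only $1\le\E[Y_i]\le\rho_i$. Proposition \ref{prop:one} might suggest that the loss is always logarithmic in the mismatch. In fact it depends on how the mismatch factors are spaced. Define
\[
B=\frac{\rho_n}{\rho_1}\,\min\Big\{1,\ \frac{\rho_1^2}{\rho_2},\ \frac{\rho_2^2}{\rho_3},\ \dots,\ \frac{\rho_{n-1}^2}{\rho_n}\Big\}\ \ge1 .
\]
In this section, constants depend only on $n$ and $\beta_1,\dots,\beta_n$.

\begin{prop}\label{prop:size}
In the setting of Proposition \ref{prop:main}, there is a constant $C$ such that
\[
R\ge B/C\quad\text{if }\rho_1\ge C,\qquad\qquad R\le CB\log\rho_n\quad\text{if }\rho_1\ge2 .
\]
\end{prop}

\begin{cor}\label{cor}
Let $J=2$, and fix $M\ge2$ and the normal $c$. Every system of Section \ref{sec:model} whose mismatch factors lie in $[2,\rho]$ satisfies
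\[
R\le C(M,c)\,\rho^{1-2^{2-M}}\log\rho .
\]
For $c=(1,1)/\sqrt2$ and arbitrarily large $\rho$, there are such systems with $R\ge\rho^{1-2^{2-M}}/C(M)$.
\end{cor}

The intuition is as follows. A server with moderate mismatch starts wasting capacity when $X$ becomes small, which keeps $X$ from falling further. A server with a much larger mismatch then almost never serves its misplaced jobs. Its queue retains the size of very rare peaks of $X$.

By (\ref{eq:nest}), $\beta_n\E[Y_n]\le R\le k_n^+\E[Y_n]$. So it is enough to estimate $\E[Y_n]$. Assume $\rho_1\ge2$, and put
\[
u_i(y)=\frac{p_i(y)}{\Lambda_i(y)}=\frac{p_{i-1}(y)}{\Delta_i(y)},\qquad
v_i(y)=\frac{r_i(y/\rho_i)}{\Lambda_i(y)}=\frac{r_{i-1}(y/\rho_i)}{\Delta_i(y)} .
\]
In particular, $v_1(y)=1/(e^{(1-1/\rho_1)y}-1)$. By (\ref{eq:rec}), (\ref{eq:chain}) and Lemma \ref{lem:ST},
\begin{equation}\label{eq:logs}
(\log A_i)'=\beta_i(u_i-\rho_iv_i),\qquad(\log\Lambda_i)'=k_i^+u_i-k_i^-v_i/\rho_i .
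\end{equation}
Let $y'=\rho_iy/\rho_{i+1}$. Integrating (\ref{eq:chain}) along $z^+$ gives
\begin{equation}\label{eq:v}
\Delta_{i+1}(y)=\Lambda_i(y')+k_i^+\int_{y'}^yp_i(x)\,dx,\qquad
v_{i+1}(y)=v_i(y')\,\frac{\Lambda_i(y')}{\Delta_{i+1}(y)}\le v_i(y').
\end{equation}
Iterating the first identity, we obtain
\begin{equation}\label{eq:u}
\frac1{u_i(y)}=\int_{y/\rho_i}^yk(x)\,e^{x-y}\prod_{l<i}\frac{A_l(\max\{x,\rho_ly/\rho_i\})}{A_l(y)}\,dx ,
\end{equation}
where $k(x)$ is a step function with values in $[1,k_n^+]$.

We claim that
\begin{equation}\label{eq:ubound}
u_i(y)\le C(1+1/y).
\end{equation}
Assume this for all $l<i$, and restrict (\ref{eq:u}) to $x\ge y-\min\{1,y/2\}$. On this range $\int_x^yu_l\le C$, so the integrand is at least $\delta$ by (\ref{eq:logs}). This proves (\ref{eq:ubound}) by induction. We will also use $\bar\nu_n\le1/\beta_n$, which follows from (\ref{eq:norm}).

\subsection{Lower Bound}

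Put $\theta_i=\rho_i/\rho_1$. Define
\[
\tau_1=1,\qquad\tau_{i+1}=\gamma_i\min\{\rho_i\theta_i,\ \tau_i\rho_{i+1}/\rho_i\},
\]
where the constants $\gamma_i\in(0,1/2]$ will be chosen in turn. Then $\gamma_1\cdots\gamma_{i-1}\le\tau_i\le\theta_i$ and $\tau_n\ge\gamma_1\cdots\gamma_{n-1}B$. We show by induction that, for large $\rho_1$,
\begin{equation}\label{eq:vlow}
v_i(y)\ge2^{-i}\theta_i/y\qquad\text{for }0<y\le\tau_i .
\end{equation}
For $i=1$, this follows from $e^y-1\le2y$ on $[0,1]$.

Assume (\ref{eq:vlow}) for $i$, and put $N_i=2^{-i-1}\beta_i\rho_i\theta_i$. We have $k_i^-\ge\beta_i\rho_i^2$ and $\tau_i\le\theta_i$. So, for large $\rho_1$, (\ref{eq:logs}) and (\ref{eq:ubound}) give
\begin{equation}\label{eq:steep}
(\log\Lambda_i)'(y)\le\frac{C(1+\theta_i)-2N_i}{y}\le-\frac{N_i}{y}\qquad\text{for }0<y\le\tau_i .
\end{equation}
Beyond $\tau_i$, both $u_i$ and $(\log\Lambda_i)'$ are at most $C$. Let $i<n$ and $y\le\tau_{i+1}$, so that $y'\le\tau_i/2$. Use $p_i=u_i\Lambda_i$ and split the integral at $\tau_i$. This gives
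\[
\frac{k_i^+}{\Lambda_i(y')}\int_{y'}^yp_i(x)\,dx\le\frac{C(1+\tau_i)}{N_i}+C\,2^{-N_i}e^{Cy}.
\]
The constants here do not depend on $\gamma_i$. Since $y\le\gamma_i\rho_i\theta_i$, we can choose $\gamma_i$ so that $e^{Cy}\le2^{N_i/2}$. The right side is then at most $1$ for large $\rho_1$. By (\ref{eq:v}), $v_{i+1}(y)\ge v_i(y')/2$, which gives (\ref{eq:vlow}) for $i+1$.

Now $\nu_n=C_0/\Lambda_n$. By (\ref{eq:steep}), $\nu_n\ge(3/2)^{N_n}\nu_n(\tau_n/2)$ on $[3\tau_n/4,\tau_n]$. Since $\bar\nu_n\le C$, it follows that $\nu_n(\tau_n/2)\le C(2/3)^{N_n}$.

It remains to turn this crossing rate into a probability. Let $W=X+\sum_l\beta_lY_l\le k_n^+Y_n$. By (\ref{eq:sde}), $W-Z$ is nondecreasing. The function $e^w-w$ is positive and increasing on $[0,\infty)$, and $\LL(e^W-W)=1$. Apply It\^o's formula to $F(Y_n)(e^W-W)$, where $F\ge0$ is smooth, nonincreasing and eventually zero. Dropping the nonnegative reflection terms gives
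\[
\E[F(Y_n)]\le\int|F'(y)|\,e^{k_n^+y}\,\nu_n(y)\,dy .
\]
Letting $F$ approach an indicator, we get
\[
\PP(Y_n<\tau_n/2)\le e^{k_n^+\tau_n/2}\,\nu_n(\tau_n/2)\le Ce^{k_n^+\theta_n}(2/3)^{N_n}\le1/2
\]
for large $\rho_1$. Therefore $\E[Y_n]\ge\tau_n/4\ge B/C$.

\subsection{Upper Bound}

Choose $i\in\{0,\dots,n-1\}$ so that $B=\omega\rho_n/\rho_{i+1}$, where $\omega=1$ if $i=0$ and $\omega=\rho_i^2/\rho_1$ otherwise. Let $L=\log\rho_n$. For a large constant $\Gamma$, put
\[
x_*=\Gamma\omega L/\rho_{i+1}\ge1/\rho_n,\qquad y_*=\rho_nx_*=\Gamma BL .
\]
Up to (\ref{eq:ulow}), the constants $C$ do not depend on $\Gamma$. Define $\Omega_l(y)=\rho_l\int_y^\infty v_l$. By (\ref{eq:logs}),
\begin{equation}\label{eq:Amon}
A_l(s)/A_l(y)\le e^{\beta_l\Omega_l(s)}\qquad\text{for }s\le y .
\end{equation}

First consider $l\le i$. By (\ref{eq:v}), $v_l(y)\le v_1(\rho_1y/\rho_l)$, and hence
\[
\Omega_l(y)\le-2\omega\log\big(1-e^{-\rho_1y/(2\rho_l)}\big).
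\]
We use $x_*\ge1/\rho_n$ for the first bound below. For the second, we use $\rho_1y_*/\rho_l\ge\Gamma L$ and $\omega\le\rho_n^2$. For large $\Gamma$,
\begin{equation}\label{eq:small}
\Omega_l(\rho_lx_*)\le C\omega L,\qquad\Omega_l(y_*/2)\le1\qquad(l\le i).
\end{equation}

Next let $y\ge\rho_{i+1}x_*=\Gamma\omega L$, and put $x=y/\rho_{i+1}\le y/2$. By (\ref{eq:ubound}), (\ref{eq:Amon}) and (\ref{eq:small}),
\[
v_{i+1}(y)=u_{i+1}(y)\,e^{x-y}\prod_{l\le i}\frac{A_l(\rho_lx)}{A_l(y)}\le Ce^{-y/2+C\omega L}\le e^{-y/4}.
\]
For $l>i$, (\ref{eq:v}) gives $v_l(y)\le v_{i+1}(\rho_{i+1}y/\rho_l)$. Therefore
\begin{equation}\label{eq:large}
\Omega_l(\rho_lx_*)\le4\rho_n^2e^{-\Gamma L/4}\le1\qquad(l>i).
\end{equation}

Now consider (\ref{eq:u}) for $u_n(y)$ with $y\ge y_*$. By (\ref{eq:Amon})--(\ref{eq:large}), the product in it is at most $e^{C\omega L}$ for all $x$, and at most $C$ for $x\ge y/2$. So $1/u_n(y)\le C+Ce^{-y/2+C\omega L}$. Fixing $\Gamma$ large enough, we have
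\begin{equation}\label{eq:ulow}
u_n(y)\ge\delta\qquad\text{for }y\ge y_* .
\end{equation}

Suppose that $z$ satisfies (\ref{eq:nest}) and $y_n\ge y_*$. Then $y_l\ge\rho_lx_*$ for all $l\ge0$. The product formula of Lemma \ref{lem:ST}, with (\ref{eq:logs}) and (\ref{eq:Amon})--(\ref{eq:ulow}), gives
\begin{equation}\label{eq:grow}
\partial_xS_n(z)\ge r_n(x_*)\,e^{\delta y_n-Cy_*}.
\end{equation}

The sets $\mathcal{F}_l^\pm$ are cones, so $U(z)=S_n(z/2)$ is also $n$-admissible. It satisfies $\LL U=-\frac14(\partial_xS_n)(z/2)$. Use it in (\ref{eq:top}), and let $F$ approach the indicator of $(y,y'')$. The contribution of $y''$ has a favorable sign, so we may drop it and let $y''\to\infty$. This gives
\begin{equation}\label{eq:half}
\E\big[(\partial_xS_n)(z/2);\,Y_n>y\big]\le4\,\Lambda_n(y/2)\,\nu_n(y).
\end{equation}
Since $\bar\nu_n\le C$, we can choose $y\in[2y_*,2y_*+1]$ with $\nu_n(y)\le C$. By (\ref{eq:ulow}), (\ref{eq:logs}) and (\ref{eq:ubound}),
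\[
\Lambda_n(y/2)\le Cp_n(y/2)\le Cr_n(x_*)\exp\Big(C\int_{x_*}^{y_*+1}(1+1/s)\,ds\Big)\le r_n(x_*)\,e^{Cy_*}.
\]
Substituting this and (\ref{eq:grow}) into (\ref{eq:half}), and bounding the event $\{Y_n\le y\}$ directly, we get $\E[e^{\delta Y_n}]\le e^{Cy_*}$. By Jensen's inequality, $\E[Y_n]\le Cy_*\le CB\log\rho_n$. Proposition \ref{prop:size} is proved.

\subsection{The Worst Clusters}

We now prove Corollary \ref{cor}. Write $e^{-\eta}$ for the minimum in the definition of $B$, so that $\eta\ge0$. Then $\log\rho_{i+1}+\eta\le2(\log\rho_i+\eta)$ for $1\le i<n$. Hence
\[
\log B=\log\rho_n-(\log\rho_1+\eta)\le(1-2^{1-n})\log\rho_n ,
\]
with equality when $\rho_{i+1}=\rho_i^2$ for $1\le i<n$.

For $J=2$ the facet is a segment, so some server has two distinct efficient configurations. Both of its queues are basic, and thus $n\le M-1$. Given $M$ and $c$, there are only finitely many possible vectors $(\beta_i)$. The upper bound now follows from Proposition \ref{prop:size}.

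For the lower bound, let $n=M-1$. Take a large integer $\rho_1$, and set $\rho_{i+1}=\rho_i^2$ and $\rho=\rho_n$. Number both the servers and the resources $0,\dots,n$. A type 1 job needs one unit of every resource, and a type 2 job needs $\rho_i$ units of resource $i$. Server $i$ has $\rho_i$ units of resource $i$ and $\rho_n$ units of every other resource. So it can run either $\rho_i$ jobs of type 1 or one job of type 2.

Since $\rho_0=1$, server $0$ gives $\mathcal{C}$ a facet with normal $(1,1)/\sqrt2$. On this facet, type 2 is non-basic at each server $i\ge1$, with mismatch factor $\rho_i$ and $\beta_i=1/(n+2)$. Thus $B=\rho^{1-2^{2-M}}$, and Proposition \ref{prop:size} completes the proof.

\section{Conclusions}

We studied JSQ routing with MaxWeight scheduling on non-identical servers, at a single bottleneck involving all job types and with at most one non-basic queue per server. We found the heavy traffic distribution of each queue, the rate at which work is misplaced, and the mean delay of that work. Equation (\ref{eq:norm}) shows that, when non-basic queues exist, serving them uses up asymptotically all of the spare capacity. The loss against resource pooling is logarithmic in the mismatch when the mismatch factors are equal, and it can be polynomial when they differ.

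The solution rests on the nesting property (\ref{eq:nest}). With three or more job types, a server can have several non-basic queues that compete for its resources, and they need not be nested. We have not determined the limit in that case.

\end{document}
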